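\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\title{Optimal Dosing in Recurrent Tumor Evolution with Finite Carrying Capacity: Cure, Clonal Diversity and the Price of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drug-sensitive tumor cells create resistant clones by mutation, but they also suppress these clones by competition. We determine how a drug should be dosed in view of this conflict. The model is a two-type birth--death process in which fully resistant cells arise at a dose-independent power-law rate, divide at a rate that decreases with tumor burden, and are still supercritical at the initial burden. Treatment controls the sensitive cells, subject to a maximal rate of decline, and fails when the tumor outgrows its initial size. Over all adaptive strategies, including those that observe every cell, we find the exponential order of the largest cure probability and the smallest number of resistant clones at a resistant recurrence. Each optimum is attained asymptotically by a schedule that is fixed in advance and contains no regrowth phase. If the resistant growth rate lies above its chord, as it does for generalized logistic growth, then the maximum tolerated dose minimizes the number of clones, while the cure-optimal schedule first holds the burden constant for an explicit time, possibly zero. The chord condition is also necessary for such hold-then-strike schedules to be optimal at all drug strengths and all levels of pre-existing resistance. For a class of convex growth laws we solve the problem with an explicit tapering phase. Finally, we show that under every strategy the number of resistant clones grows at least linearly with the delay of recurrence, and we identify the sharp constant.
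\end{abstract}

\section{Introduction}

A tumor that responds to a drug often returns as a mixture of resistant clones. The conventional way to prevent this is to give the maximum tolerated dose (MTD), so that sensitive cells have little time to mutate. When space and resources are limited, however, sensitive cells also hold resistant cells back, and removing them improves the chances of every resistant cell already present. Adaptive therapy \cite{gatenby} is built on the second effect. Which effect should govern the dose has long been debated, for both cancer and infectious disease \cite{colijn,day,hansenread}.

One line of work treats this question in deterministic models and maximizes the time to progression. Martin et al.\ \cite{martin} found that the benefit of maintaining a large tumor depends on the growth law. Hansen, Woods and Read \cite{hwr} identified the resistant population size at which competition outweighs mutation. Viossat and Noble \cite{viossat} and Alvarez and Viossat \cite{alvarez} proved that containment is optimal or nearly optimal in broad classes of models. In such models a resistant clone never dies by chance, so they assign no value to the probability of cure or to the number of clones at recurrence.

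A second line of work is stochastic. Foo and Michor \cite{foo} computed the probability of resistance under a prescribed dosing schedule in a branching process. Uecker, Otto and Hermisson \cite{uecker} included competition, and showed that a faster decline of the wild type can make evolutionary rescue more likely. Day and Read \cite{day} compared constant doses and argued that the best one lies at an end of the therapeutic window. Kuosmanen et al.\ \cite{kuosmanen} used optimal control to study a different trade-off, caused by drug-induced mutation, and Fischer et al.\ \cite{fischer} computed feedback therapies numerically. See \cite{celani} for a recent review. We know of no earlier solution of the trade-off between mutation and competition, in a stochastic model, over all time-dependent or adaptive strategies.

Leder, Wang and Zhang \cite{lwz}, extending \cite{lswz}, recently studied a recurrence model with power-law mutation rates, a pre-existing resistant population, and a general density-dependent birth rate. For a constant dose they found the asymptotics of the recurrence time and the order of the number of resistant clones at recurrence, and used them to estimate parameters. They name the design of therapies as an eventual purpose of such models. Here we make the dose a control variable in their model. We optimize the probability of cure and the number of clones, and determine how the number of clones constrains the recurrence time.

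There are two difficulties. First, the survival probability of a clone depends on the whole future of the tumor burden, so the cost of a schedule is nonlocal in time. We handle this by using the survival probability, suitably transformed, as a clock. The cost becomes a line integral in the plane, in the spirit of the classical method of most rapid approach paths \cite{spence}, and the optimal schedule can be read off from the graph of the growth law. Second, an adaptive strategy reacts to the clones, so their environment is correlated with their fate and the branching formulas no longer apply. We show that the relevant information about the future can be encoded in far fewer bits than there are clones. A union bound over exponential supermartingales then shows that feedback brings no gain at leading order.

Our results concern fully resistant cells, a mutation rate that does not depend on the dose, and a tolerated burden at which resistant cells can still grow. The stochastic theorems, and the fact that regrowth phases are not needed, hold for every strictly decreasing Lipschitz growth law. Explicit optimal schedules are obtained for two classes of laws. With power-law mutation rates cure is exponentially unlikely under every strategy, and what we find is the best exponent. When the mutation supply and the pre-existing population stay bounded, the same functional gives a cure probability of order one for each schedule fixed in advance.

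Section~\ref{sec:model} defines the controlled process. Section~\ref{sec:results} states the results, first for the deterministic problem and then for the stochastic system. Section~\ref{sec:examples} gives two examples. The proofs are in the appendices.

\section{Model}\label{sec:model}

Let $Z_0(t)$ and $Z_1(t)$ be the numbers of sensitive and resistant cells. Fix $\alpha,\beta\in(0,1)$. Initially $Z_0(0)=n$ and $Z_1(0)=m$, where $m$ is an integer with $0\le m\le n^\beta$. We measure burden relative to the initial tumor and write $X_i=Z_i/n$ and $X=X_0+X_1$.

Each sensitive cell produces an additional resistant cell at rate $n^{-\alpha}$, and each such mutation founds a new clone. Put
\[
N=n^{1-\alpha},\qquad M=m+N,
\]
so that clones are founded at rate $NX_0(t)$. A resistant cell dies at rate $d_1$ and divides at rate $d_1+\phi(X(t))\ge0$. In the notation of \cite{lwz}, where the carrying capacity is $kn$, we have $\phi(y)=\Phi(y/k)-d_1$. Let $\lambda_1=\phi(0)$ and $\phi_1=\phi(1)$.

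Treatment acts on sensitive cells only. Fix constants $0<\kappa\le\bar r$. A \emph{strategy} $\pi$ is a pair of predictable processes $r_0(t),d_0(t)$, the birth and death rates of a sensitive cell, such that
\begin{equation}\label{eq:strategy}
0\le r_0(t),\,d_0(t)\le\bar r,\qquad r_0(t)-d_0(t)\ge-\kappa .
\end{equation}
A strategy may depend on $n$, on all parameters, and on the full history of every clone. The definition covers cytotoxic and cytostatic drugs, treatment holidays, and any density dependence of the sensitive cells. The MTD corresponds to constant rates with $r_0-d_0=-\kappa$. This is the process of \cite{lwz}, with $\lambda_0=-\kappa$.

Fix $0<\theta<\frac12\min\{\alpha,1-\beta\}$ and let $\delta=n^{-\theta}$. The \emph{recurrence time} is
\[
\gamma_n=\inf\{t\ge0: X(t)\ge1+\delta\}.
\]
The vanishing tolerance $\delta$ prevents fluctuations around the initial size from counting as recurrence. \emph{Cure} is the event that both populations die out before $\gamma_n$. We write $I_n$ for the number of clones founded by mutation that are alive at $\gamma_n$. A \emph{resistant recurrence} is the event
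\[
\cR_n=\{\gamma_n<\infty,\ Z_1(\gamma_n)\ge n/2\}.
\]
Restricting to $\cR_n$ excludes the trivial way of making $I_n$ small, which is to let the sensitive cells progress at once.

The following assumption is in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(H\arabic*)]
\item The function $\phi$ is Lipschitz and nonincreasing on $[0,\infty)$, and strictly decreasing on $[0,1]$.
\item $\phi_1>0$ and $d_1>0$.
\end{enumerate}
\end{assumption}

Apart from strict monotonicity and $d_1>0$, these conditions follow from those of \cite{lwz}. For large $n$, replacing $\phi$ by $\max\{\phi,\phi_1/2\}$ does not change the process up to $\gamma_n$. We therefore assume that $\phi\ge\phi_*:=\phi_1/2$ everywhere.

For an integrable function $z:[0,\infty)\to[0,\infty)$, define
\begin{equation}\label{eq:w}
w_z(t)=\int_t^\infty \exp\Big(-\int_t^s\phi(z(u))\,du\Big)ds,\qquad
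\psi_z=\frac1{w_z},\qquad p_z=\frac{\psi_z}{d_1+\psi_z}.
\end{equation}
By Kendall's formula \cite{kendall}, $p_z(t)=1/(1+d_1w_z(t))$ is the probability that a cell alive at time $t$ founds an immortal lineage when the burden follows the given path $z$. The probability that the lineage is alive at a later time $t'$ is obtained by stopping the outer integral in $w_z(t)$ at $t'$. Differentiation gives, almost everywhere,
\begin{equation}\label{eq:ode}
\dot w_z=\phi(z)w_z-1,\qquad \dot\psi_z=\psi_z\big(\psi_z-\phi(z)\big).
\end{equation}
Set
\begin{equation}\label{eq:J}
D(z)=\int_0^\infty z(t)p_z(t)\,dt,\qquad
J(z)=J_{m,N}(z)=m\log\Big(1+\frac{\psi_z(0)}{d_1}\Big)+N D(z).
\end{equation}
If the sensitive burden followed $z$ exactly and resistant cells did not compete with each other, the number of surviving new clones would be Poisson with mean $ND(z)$. The resistant population would then die out with probability $e^{-J(z)}$. Formulas of this type are standard in the theory of evolutionary rescue \cite{uecker,day}.

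A \emph{schedule} is a right-continuous integrable function $x:[0,\infty)\to(0,1]$ such that $x(0)=1$ and $e^{\kappa t}x(t)$ is nondecreasing. Thus a schedule declines at rate at most $\kappa$, but may regrow arbitrarily fast. Let $\cA$ be the set of schedules, and for real $m\ge0$ and $N>0$ let
\[
V(m,N)=\inf_{x\in\cA}J_{m,N}(x).
\]
A \emph{hold} is a period in which $x$ is constant, and a \emph{strike} is a period in which $\dot x=-\kappa x$. The \emph{hold-then-strike} schedules are
\[
x^T(t)=e^{-\kappa(t-T)_+},\qquad T\ge0,
\]
and $x^0$ is the MTD. Let $\Psi(y)$ be the value of $\psi_z(0)$ for $z(t)=ye^{-\kappa t}$, and put $\Psi_1=\Psi(1)\in(\phi_1,\lambda_1)$.

A strategy \emph{implements} an absolutely continuous schedule $x$ if its rates are deterministic and $r_0-d_0=\dot x/x$. Such a strategy uses no observations. Every nonincreasing schedule can be implemented, since its logarithm is $\kappa$-Lipschitz.

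\section{Theoretical Results}\label{sec:results}

\subsection{Solution of the Deterministic Problem}

On--off protocols let the sensitive cells regrow in order to restore competition. Our first result shows that this never lowers the optimal cost.

\begin{theorem}\label{thm:monotone}
For all $m\ge0$ and $N>0$, the infimum $V(m,N)$ is attained by a nonincreasing schedule.
\end{theorem}
\begin{proof} See Appendix~\ref{app:monotone}. \end{proof}

The shape of the optimal schedule is decided by the \emph{chord condition}
\begin{equation}\label{eq:chord}
\phi(y)\ge(1-y)\phi(0)+y\,\phi(1)\qquad\text{for all }y\in[0,1].
\end{equation}
It holds for every concave law, and so for the generalized logistic laws $\phi(y)=\lambda_1(1-(y/k)^\nu)$ with $k>1$ and $\nu\ge1$. It resembles assumption (A5) of \cite{lwz}, with the chord drawn to the initial burden instead of the carrying capacity.

\begin{theorem}\label{thm:chord}
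\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:chord} holds, then $V(m,N)=J(x^{T^*})$, where
\begin{equation}\label{eq:T}
T^*=\frac1{\phi_1}\max\Big\{0,\ \log\Big[\Big(1-\frac{\phi_1}{\Psi_1}\Big)\Big(1+\frac{\phi_1 m}{N}\Big)\Big]\Big\}.
\end{equation}
In this case the MTD is optimal if and only if $m(\Psi_1-\phi_1)\le N$.
\item If \eqref{eq:chord} fails, then for each sufficiently large ratio $m/N$ and all sufficiently large $\kappa$, no hold-then-strike schedule is optimal.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:chord}. \end{proof}

The inequality $m(\Psi_1-\phi_1)\le N$ is a counterpart, for the probability of cure, of the balance threshold of \cite{hwr}. For a given net growth law $\phi$, the time $T^*$ does not depend on the death rate $d_1$.

Strictly convex laws violate \eqref{eq:chord}. For these, a partly reduced tumor keeps much of its competitive effect while producing far fewer mutants. Define
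\[
\Theta(y)=\phi(y)-y\phi'(y),\qquad v(y)=\frac{\Theta(y)\,|\phi'(y)|}{y\,\phi''(y)} .
\]
Here $\Theta(y)$ is the height at which the tangent to $\phi$ at $y$ meets the vertical axis.

\begin{theorem}\label{thm:convex}
Suppose that $\phi\in C^2[0,1]$, that $\phi'<0<\phi''$ on $[0,1]$, and that $y\phi''(y)/|\phi'(y)|$ is nondecreasing. Let $y_c=\max\{y\in[0,1]:\Psi(y)\le\Theta(y)\}$. Then $y_c>0$, and $v<\kappa$ on $(y_c,1]$. For all $m$ and $N$, some optimal schedule consists of the following three phases, of which the first two may be empty:
\begin{enumerate}[label=(\roman*)]
\item either a hold at level $1$ or a strike;
\item a taper $\dot x=-v(x)x$, which ends at level $y_c$;
\item a final strike.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:convex}. \end{proof}

Provided that $\phi_1>0$, the theorem applies to the Beverton--Holt and Ricker birth rates $r_1/(1+cy)$ and $r_1e^{-cy}$. It also applies to the regularized Gompertz law $\phi(y)=c\log\frac{k+\varepsilon}{y+\varepsilon}$.

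Competition delays recurrence by roughly $\int(1-\phi(z)/\lambda_1)\,dt$. The next inequality compares this delay with the number of clones. Let
\begin{equation}\label{eq:rho}
\rho(y)=\frac{\lambda_1\,y\,\phi(y)}{(d_1+\phi(y))(\lambda_1-\phi(y))},\qquad \rho_*=\inf_{0<y<1}\rho(y).
\end{equation}
Since $\phi$ is Lipschitz, $\rho_*>0$. Under \eqref{eq:chord} we have $\rho_*=\rho(1)$.

\begin{proposition}\label{prop:price}
For every integrable $z:[0,\infty)\to[0,1]$,
\[
D(z)\ge\rho_*\int_0^\infty\Big(1-\frac{\phi(z(t))}{\lambda_1}\Big)dt .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:price}. \end{proof}

\subsection{Optimality in the Stochastic System}

We now show that no adaptive strategy improves on the deterministic optimum at leading order. The suprema and infima over $\pi$ below run over all strategies satisfying \eqref{eq:strategy}, with no limit on the duration of treatment.

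\begin{theorem}\label{thm:cure}
There is $c>0$ such that, uniformly in $0\le m\le n^\beta$,
\[
\log\sup_\pi\PP_\pi(\mathrm{cure})=-\big(1+O(n^{-c})\big)V(m,N).
\]
Any strategy that implements a nonincreasing minimizer of $J_{m,N}$ attains this asymptotic value. Under the MTD, $\log\PP(\mathrm{cure})=-(1+O(n^{-c}))J_{m,N}(x^0)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:cure}. \end{proof}

The next theorem concerns the typical outcome, which is recurrence. Define the \emph{delay}
\[
\Delta_n=\gamma_n-\frac1{\lambda_1}\log\frac nM .
\]
Part (c) with $T_n=0$ shows that $\Delta_n$ is bounded under the MTD. Up to a bounded error, $\Delta_n$ is therefore the time gained over the MTD.

\begin{theorem}\label{thm:clones}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $\epsilon>0$,
\[
\lim_{n\to\infty}\sup_\pi\PP_\pi\Big(\cR_n,\ \frac{I_n}{n^{1-\alpha}}\le V(0,1)-\epsilon\Big)=0 .
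\]
If a fixed nonincreasing minimizer of $D$ is implemented, then $\PP(\cR_n)\to1$ and $I_n/n^{1-\alpha}\to V(0,1)$ in probability.
\item There is a constant $C$ such that
\[
\lim_{n\to\infty}\inf_\pi\PP_\pi\Big(\gamma_n<\infty,\ \frac{I_n}{n^{1-\alpha}}\ge\rho_*\Delta_n-C\Big)=1 .
\]
\item Fix $y\in(0,1)$ and $\epsilon\in(0,1)$, and let $0\le T_n\le(1-\epsilon)\log(n/M)/\phi(y)$. Implement the schedule that strikes down to level $y$, holds for time $T_n$, and then strikes again. There is a constant $C$ such that, with probability tending to one, $\cR_n$ occurs and
\[
\Big|\Delta_n-\Big(1-\frac{\phi(y)}{\lambda_1}\Big)T_n\Big|\le C,\qquad
\frac{I_n}{n^{1-\alpha}}\le\rho(y)\Delta_n+C .
\]
In particular, the constant $\rho_*$ in (b) cannot be increased.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:clones}. \end{proof}

Thus a long delay costs at least $\rho_*n^{1-\alpha}$ resistant clones per unit of time. No cycling or feedback protocol obtains a better exchange rate than constant holds do.

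\subsection{Consequences for the Choice of Treatment}

The condition $\alpha+\beta>1$ is a hypothesis of the limit theorems in \cite{lwz}. It turns out to separate two kinds of optimal treatment.

\begin{corollary}\label{cor}
Assume \eqref{eq:chord} and let $m=\lfloor n^\beta\rfloor$. For all $\alpha$ and $\beta$, the MTD attains the minimal number of clones in Theorem~\ref{thm:clones}(a). If $\alpha+\beta<1$, it also attains the optimal cure exponent. If $\alpha+\beta>1$, then
\[
T^*=\frac{\alpha+\beta-1}{\phi_1}\log n+O(1).
\]
In this case $-n^{-\beta}\log\PP(\mathrm{cure})$ tends to the optimal value $\log(1+\phi_1/d_1)$ when $x^{T^*}$ is implemented, and to the strictly larger value $\log(1+\Psi_1/d_1)$ under the MTD.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:chord}(a) with $m=0$ shows that $x^0$ minimizes $D$. If $m/N\to0$, then $T^*=0$ for large $n$. If $\alpha+\beta>1$, then \eqref{eq:T} gives the stated expansion, $\psi_{x^{T^*}}(0)\to\phi_1$, and $ND(x^{T^*})=O(N\log n)=o(m)$. Now apply Theorems~\ref{thm:cure} and~\ref{thm:clones}.
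\end{proof}

When $m$ is much larger than $N$, the error in Theorem~\ref{thm:cure} may exceed $N$, so that theorem does not distinguish $T^*$ from other long holds. The exact value of $T^*$ matters when cure is not rare, as in the following regime.

\begin{proposition}\label{prop:finite}
Keep $m$ and $N$ fixed, take the mutation rate to be $N/n$, and let $0<\theta<1/2$. If a fixed schedule $x$ is implemented, then $\PP(\mathrm{cure})\to e^{-J(x)}$ as $n\to\infty$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:finite}. \end{proof}

In this regime Theorems~\ref{thm:monotone}--\ref{thm:convex} describe the best schedule fixed in advance. We make no claim there about feedback strategies.

\section{Examples}\label{sec:examples}

\subsection{Logistic Growth}
Let $\phi(y)=\lambda_1(1-y/k)$ and $\kappa=\lambda_1$. Then \eqref{eq:w} gives $\Psi(y)=\lambda_1(y/k)/(e^{y/k}-1)$. Take $\lambda_1=0.5$, $d_1=1$, $k=1.25$, $m=10$ and $N=0.1$. Then $\phi_1=0.1$, $\Psi_1\approx0.326$ and $T^*\approx20.3$. Evaluating \eqref{eq:J} gives $J(x^0)\approx2.88$ and $J(x^{T^*})\approx1.37$. By Proposition~\ref{prop:finite}, postponing the strike raises the limiting cure probability from about $6\%$ to about $25\%$, and no schedule does better.

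\subsection{Competition That Persists at Low Burden}
Without the chord condition, the MTD can be far from optimal even when $m=0$. Let $d_1=\kappa=\lambda_1=1$ and let $\varepsilon$ be small. Choose $\phi$ with $\phi\ge1/2$ on $[0,\varepsilon/2]$ and $\phi\le\varepsilon$ on $[\varepsilon,1]$. Under the MTD we have $w\le2+\log(2/\varepsilon)$, so $D(x^0)\ge1/(3+\log(2/\varepsilon))$.

Now strike down to level $\varepsilon$, hold for time $\varepsilon^{-1/2}$, and strike again. During the first strike $w\ge e^{-1}\varepsilon^{-1/2}$. The three phases therefore give $D\le e\sqrt\varepsilon+\sqrt\varepsilon+\varepsilon$. Hence $D(x^0)/V(0,1)$ can be arbitrarily large.

\appendix

\section{Proof of Theorem \ref{thm:monotone}}\label{app:monotone}

In all appendices, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $m$ or the strategy.

We begin with some facts that are used repeatedly. We have $\phi_*\le\psi_z\le\lambda_1$ and $p_z\ge p_*:=\phi_*/(d_1+\phi_*)$. Subtracting the equations \eqref{eq:ode} for two paths $z$ and $\tilde z$ gives
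\[
w_{\tilde z}(t)-w_z(t)=\int_t^\infty e^{-\int_t^s\phi(z)}\big(\phi(z(s))-\phi(\tilde z(s))\big)w_{\tilde z}(s)\,ds .
\]
Hence, at every time $t$,
\begin{equation}\label{eq:lip}
\max\{w_{\tilde z}-w_z,\ \psi_z-\psi_{\tilde z},\ p_z-p_{\tilde z}\}\le C\int_t^\infty e^{-\phi_*(s-t)}\big(\tilde z(s)-z(s)\big)_+\,ds .
\end{equation}
Comparison with the zero path shows that $\psi_z(t)\to\lambda_1$ and that $\lambda_1-\psi_z$ is integrable. For $x\in\cA$ we have $x(t)e^{-\kappa u}\le x(t+u)\le1$, and therefore
\begin{equation}\label{eq:range}
\phi_1<\psi_x(t)\le\Psi(x(t))<\lambda_1 .
\end{equation}

Define $g(y,s)=(s-\phi(y))/y$. On a time interval where $\dot\psi_x>0$, the substitution $s=\psi_x(t)$ gives
\begin{equation}\label{eq:clock}
\int_{t_1}^{t_2}x\,p_x\,dt=\int_{\psi_x(t_1)}^{\psi_x(t_2)}\frac{ds}{(d_1+s)\,g(x,s)},
\end{equation}
where $x$ is evaluated at the time when $\psi_x=s$. A larger value of $g$ thus means a smaller cost.

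Finally, suppose that we replace the piece of $x$ on $[t_1,t_2)$ by another piece, of any duration, along which \eqref{eq:ode} leads from $\psi_x(t_1)$ to $\psi_x(t_2)$. Then $\psi$ is unchanged on the two retained pieces. For the later piece this holds because $\psi$ depends only on the future, and for the earlier piece by backward uniqueness.

\medskip\noindent\textbf{(1) Reduction to finitely many jumps.}
Let $\cA_j$ consist of the schedules that are nonincreasing on each interval of some partition of $[0,\infty)$ into at most $j+1$ intervals. Given $x\in\cA$, build a schedule that equals $x$ at the times $i/\sqrt j$, $0\le i\le j$, and strikes at all other times. It lies in $\cA_j$, is at most $x$, and converges to $x$ almost everywhere as $j\to\infty$. By dominated convergence, $\inf_{\cA_j}J\to V(m,N)$.

The infimum over $\cA_j$ is attained. Indeed, along a minimizing sequence the integrals $\int x\,dt$ are bounded, since $p_x\ge p_*$. Apply Helly's theorem to $e^{\kappa t}x(t)$, and pass to a subsequence along which the partition points converge in $[0,\infty]$. This gives an almost everywhere limit in $\cA_j$. The functions $w_x$ converge pointwise by dominated convergence, so the limit is a minimizer by Fatou's lemma.

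It remains to show that a minimizer $x$ in $\cA_j$ has no jump. Then $\min_{\cA_j}J=\min_{\cA_0}J$ for all $j$, which proves the theorem. Suppose instead that $x$ has a first jump at $t_*>0$, from $a=x(t_*-)$ to $a'=x(t_*)>a$. On $[0,t_*)$ the schedule is continuous and nonincreasing. Write $\psi=\psi_x$.

\medskip\noindent\textbf{(2) We have $\dot\psi>0$ on $[0,t_*)$.}
Otherwise $\psi(t_1)\le\phi(x(t_1))$ for some $t_1<t_*$, and $t_1>0$ by \eqref{eq:range}. Since $\phi(x)$ is nondecreasing on $[t_1,t_*)$, equation \eqref{eq:ode} gives $\psi\le\psi(t_1)$ on $[t_1,t_*]$. Let $t_2\ge t_*$ be the last time at which $\psi=\psi(t_1)$. The right derivative of $\psi$ at $t_2$ is nonnegative, so
\[
\phi(x(t_2))\le\psi(t_2)=\psi(t_1)\le\phi(x(t_1)).
\]
Thus $x(t_2)\ge x(t_1)$. Deleting the piece $[t_1,t_2)$ gives a schedule in $\cA_j$ with the same $\psi(0)$ and a smaller $D$, which is a contradiction.

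\medskip\noindent\textbf{(3) The jump is not optimal.}
Let $s_*=\psi(t_*)$. By step (2), $s_*\ge\phi(a)>\phi(a')$, so $g(a',s_*)>0$. Let $y_*$ be the largest maximizer of $g(\cdot,s_*)$ on $[a,a']$.

Suppose that $y_*>a$. For $a\le y<y_*$ and $s<s_*$,
\[
g(y,s)-g(y_*,s)=g(y,s_*)-g(y_*,s_*)+(s-s_*)\Big(\frac1y-\frac1{y_*}\Big)<0 .
\]
Let $t_1$ be the last time before $t_*$ at which $x=y_*$. Since $\psi(t_1)>\phi(y_*)$, a hold at $y_*$ leads from $\psi(t_1)$ to $s_*$ in finite time. Substituting this hold for the piece $[t_1,t_*)$ gives a schedule in $\cA_j$, and strictly lowers $D$ by \eqref{eq:clock}.

Suppose that $y_*=a$. Then $g(a,s_*)>g(a',s_*)$. By right-continuity there is $t_2>t_*$ such that $x>a$ and $g(a,\psi)>g(x,\psi)>0$ on $[t_*,t_2]$. Substitute for the piece $[t_*,t_2)$ the hold at $a$ that leads from $s_*$ to $\psi(t_2)$. This postpones the jump, gives a schedule in $\cA_j$, and strictly lowers $D$.

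In both cases $\psi(0)$ is unchanged, which contradicts minimality. \qed

\section{Proof of Theorem \ref{thm:chord}}\label{app:chord}

\noindent\textbf{Part (a).} For $\phi_1<s\le\lambda_1$ and $0\le y\le1$, define
\[
F(s)=\int_s^{\lambda_1}\frac{du}{(d_1+u)(u-\phi_1)},\qquad
Q(y,s)=\frac{s}{d_1+s}\Big(\frac{\phi(y)-\phi_1}{s-\phi_1}-(1-y)\Big).
\]
By \eqref{eq:ode}, $x\,p_x=-\frac{d}{dt}F(\psi_x)+Q(x,\psi_x)$. Hence every schedule satisfies
\begin{equation}\label{eq:calib}
D(x)=F(\psi_x(0))+\int_0^\infty Q(x(t),\psi_x(t))\,dt .
\end{equation}
The function $Q$ is nonincreasing in $s$, because $s/((d_1+s)(s-\phi_1))$ decreases and $s/(d_1+s)$ increases. Condition \eqref{eq:chord} says exactly that $Q(y,\lambda_1)\ge0$. By \eqref{eq:range},
\[
Q(x(t),\psi_x(t))\ge\bar Q(x(t))\ge0,\qquad\text{where }\bar Q(y)=Q(y,\Psi(y)).
\]
The running infimum $\underline x$ of $x$ goes from $1$ to $0$ and has a $\kappa$-Lipschitz logarithm. Its derivative vanishes almost everywhere on $\{x\ne\underline x\}$. Therefore
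\[
\int_0^\infty\bar Q(x)\,dt\ge\int_0^\infty\bar Q(\underline x)\,\frac{|\dot{\underline x}|}{\kappa\underline x}\,dt=\int_0^1\frac{\bar Q(y)}{\kappa y}\,dy .
\]
With $s=\psi_x(0)\in(\phi_1,\Psi_1]$, we obtain
\begin{equation}\label{eq:Jlower}
J(x)\ge m\log\Big(1+\frac s{d_1}\Big)+NF(s)+N\int_0^1\frac{\bar Q(y)}{\kappa y}\,dy .
\end{equation}
Since $Q(1,\cdot)=0$, identity \eqref{eq:calib} shows that equality holds for $x=x^T$, whether or not \eqref{eq:chord} holds. Moreover,
\begin{equation}\label{eq:holdtime}
\frac1{\psi_{x^T}(0)}=\frac1{\phi_1}-\Big(\frac1{\phi_1}-\frac1{\Psi_1}\Big)e^{-\phi_1T},
\end{equation}
so $T\mapsto\psi_{x^T}(0)$ is a bijection from $[0,\infty)$ onto $(\phi_1,\Psi_1]$.

The derivative in $s$ of the right side of \eqref{eq:Jlower} is $(m-N/(s-\phi_1))/(d_1+s)$. The unique minimizer is thus $s=\min\{\Psi_1,\phi_1+N/m\}$, with $N/0=\infty$. Solving \eqref{eq:holdtime} for $T$ gives \eqref{eq:T}, and $T^*=0$ exactly when $m(\Psi_1-\phi_1)\le N$.

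\medskip\noindent\textbf{Part (b).} If \eqref{eq:chord} fails at $y_0\in(0,1)$, then $g(y_0,\lambda_1)>g(1,\lambda_1)$. Choose $s_1\in(\phi_1,\lambda_1)$ such that $g(y_0,s)>g(1,s)>0$ on $[s_1,\lambda_1]$. Let $m/N$ be so large that $s_0=\phi_1+N/m<s_1$.

As $\kappa\to\infty$, we have $\Psi\to\lambda_1$ uniformly, and each strike contributes at most $1/\kappa$ to $D$. By the computation above, for large $\kappa$ the best hold-then-strike schedule has $\psi(0)=s_0$. By \eqref{eq:clock}, its value of $D$ tends to $F(s_0)$.

Compare it with a schedule that holds at $1$, strikes down to $y_0$, holds at $y_0$, and strikes again. Choose the length of the second hold so that it starts at $\psi=s_1$. The first strike changes $\psi$ by $O(1/\kappa)$, so for large $\kappa$ we can choose the first hold to give $\psi(0)=s_0$. By \eqref{eq:clock}, the value of $D$ for this schedule tends to
\[
F(s_0)-\int_{s_1}^{\lambda_1}\Big(\frac1{g(1,s)}-\frac1{g(y_0,s)}\Big)\frac{ds}{d_1+s}<F(s_0).
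\]
It is therefore strictly better for large $\kappa$. \qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

The functions $\Theta$ and $\Psi$ decrease strictly from $\lambda_1$ and exceed $\phi$ on $(0,1]$. The function $v$ decreases strictly from $+\infty$. By the definition of $v$ and by \eqref{eq:ode},
\begin{equation}\label{eq:curves}
y\,\Theta'=-\frac{\Theta(\Theta-\phi)}{v},\qquad y\,\Psi'=-\frac{\Psi(\Psi-\phi)}{\kappa}.
\end{equation}
Let $y_1$ be the left endpoint of a component of $\{\Psi>\Theta\}$. The component contains points arbitrarily close to $y_1$ at which $(\Psi-\Theta)'>0$, and \eqref{eq:curves} forces $v<\kappa$ at those points. Hence $y_1>0$ and $v<\kappa$ on $(y_1,1]$. At any later zero of $\Psi-\Theta$, equation \eqref{eq:curves} would give $(\Psi-\Theta)'>0$, so the component cannot end at such a zero. Thus $\{\Psi>\Theta\}=(y_c,1]$, where $y_c>0$, and $v<\kappa$ on this possibly empty interval.

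Let $\Sigma=\min\{\Theta,\Psi\}$. Call the \emph{terminal arc} the path that tapers above level $y_c$ and strikes below it. By \eqref{eq:curves} and \eqref{eq:ode}, $\psi=\Sigma(x)$ along this arc. Since
\begin{equation}\label{eq:gy}
\partial_y g(y,s)=\frac{\Theta(y)-s}{y^2},
\end{equation}
the maximizer of $g(\cdot,s)$ on $\{y\in(0,1]:\Psi(y)\ge s\}$ is the largest $y\le1$ with $\Sigma(y)\ge s$. Denote it by $y^*(s)$.

Let $x$ be a nonincreasing minimizer and put $s_0=\psi_x(0)$. Along any nonincreasing schedule $\psi>\phi(x)$, so \eqref{eq:clock} applies on $[0,\infty)$. By \eqref{eq:range}, $g(x,s)\le g(y^*(s),s)$ for every $s\in[s_0,\lambda_1)$. We construct a schedule $x^\dagger$ of the stated form with $\psi_{x^\dagger}(0)=s_0$ and $D(x^\dagger)\le D(x)$.

If $s_0\le\Sigma(1)$, let $x^\dagger$ hold at $1$ while $\psi$ rises from $s_0$ to $\Sigma(1)$, and then follow the terminal arc. It is at level $y^*(s)$ for every $s$, so $D(x^\dagger)\le D(x)$.

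Otherwise $\Theta(1)<s_0\le\Psi_1$. Let $x^\dagger$ strike down to a level $y_2\in[y_c,1]$ and then follow the terminal arc. As $y_2$ decreases from $1$ to $y_c$, the value $\psi_{x^\dagger}(0)$ moves continuously from $\Theta(1)$ to $\Psi_1$. Choose $y_2$ so that it equals $s_0$.

On the terminal arc, $x^\dagger$ is at level $y^*(s)$. During the first strike, the future of $x^\dagger$ lies below the terminal arc started from the current level, so $\psi_{x^\dagger}\ge\Theta(x^\dagger)$. During this strike we also have $x(t)\ge e^{-\kappa t}=x^\dagger(t)$. Forward comparison in \eqref{eq:ode} then gives $\psi_x(t)\ge\psi_{x^\dagger}(t)$. Hence $x$ reaches each of these values $s$ no later than $x^\dagger$ does, and at a level that is at least as high. By \eqref{eq:gy}, $g(x,s)\le g(x^\dagger,s)$. Again $D(x^\dagger)\le D(x)$. \qed

\section{Proof of Proposition \ref{prop:price}}\label{app:price}

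The function $h(u)=(\lambda_1-u)(d_1+u)/u$ is convex on $(0,\infty)$. By \eqref{eq:rho} and continuity, $\lambda_1y\ge\rho_*h(\phi(y))$ on $[0,1]$. Write $\psi=\psi_z$ and $p=p_z$. Direct computation gives
\[
p\,h(\psi)=\lambda_1-\psi,\qquad -p\,h'(\psi)=1+\frac{d_1(\lambda_1-\psi)}{\psi(d_1+\psi)} .
\]
Bounding $h(\phi(z))$ from below by the tangent at $\psi$, and using \eqref{eq:ode}, we obtain
\[
\frac{\lambda_1}{\rho_*}\,z\,p\ \ge\ p\,h(\psi)-p\,h'(\psi)\big(\psi-\phi(z)\big)
=\lambda_1-\phi(z)+\frac{d_1(\lambda_1-\psi)}{\psi^2(d_1+\psi)}\,\dot\psi .
\]
The time integral of the last term equals the integral of a nonnegative function from $\psi(0)$ to $\lambda_1$. It is therefore nonnegative. \qed

\section{Proof of Theorem \ref{thm:cure}}\label{app:cure}

For a stopping time $\sigma\le\gamma_n$, define on $\{\sigma<\infty\}$ the realized burden and the realized costs
\[
z=X\one_{[0,\sigma)},\qquad \cD=\int_0^\sigma X_0\,p_z\,dt,\qquad
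\cJ_{m',N'}=m'\log\Big(1+\frac{\psi_z(0)}{d_1}\Big)+N'\cD .
\]
The process $p_z$ depends on the future and is not adapted. The first lemma shows that it controls extinction nevertheless.

Mark $m'\le m$ of the initial resistant cells. Mark each new clone with probability $q\in(0,1]$, independently of the process and of the strategy. Marks are inherited. Let $Y(t)$ be the number of marked cells.

\begin{lemma}\label{lem:net}
Let $A\ge1$ and $1/n\le\epsilon\le1$, and put $G=\{\sigma\le n^2,\ \int_0^\sigma X\,dt\le A\}$. For every strategy,
\[
\EE\Big[\one_G\,\one_{\{Y(\sigma)=0\}}\exp\big((1-C\epsilon)\cJ_{m',qN}\big)\Big]\le\exp\big(CA\epsilon^{-1}\log n\big).
\]
\end{lemma}

\begin{proof}
Fix a deterministic sequence $\mathbf a=(a_i)_{i\ge0}$ with $1/\lambda_1<a_i\le1/\phi_*+1$. Define an adapted process $w$ by
\[
w(0)=a_0,\qquad \dot w=\phi(X)w-1\ \text{ between integer times},\qquad w(i)=\min\{w(i-),a_i\}.
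\]
Let $\tau$ be the first time at which $w=1/(2\lambda_1)$. Up to time $\tau$, set $p=1/(1+d_1w)$ and
\[
H^{\mathbf a}(t)=(1-p(0))^{-m'}\,(1-p(t))^{Y(t)}\exp\Big(qN\int_0^tX_0\,p\,ds\Big).
\]
With $b=d_1+\phi(X)$, we have $\dot p=d_1p-bp(1-p)$ between integer times. The drift of $H^{\mathbf a}$ there is
\[
H^{\mathbf a}\Big[\frac{Y}{1-p}\big(-\dot p-bp(1-p)+d_1p\big)-qNX_0\,p+qNX_0\,p\Big]=0 .
\]
At integer times $p$ can only increase, so $H^{\mathbf a}$ can only decrease. Thus $H^{\mathbf a}$, stopped at $\tau$, is a nonnegative supermartingale, and
\begin{equation}\label{eq:super}
\EE\,H^{\mathbf a}(\sigma\wedge\tau\wedge n^2)\le1 .
\end{equation}

For an outcome in $G$, consider the sequence
\[
a_i=\frac1{\lambda_1}+\epsilon\Big(1+\Big\lfloor\frac{w_z(i)-1/\lambda_1}{\epsilon}\Big\rfloor\Big)\in\big(w_z(i),\,w_z(i)+\epsilon\big].
\]
Before $\sigma$ and between integer times, the difference $w-w_z$ solves $\dot u=\phi(X)u$. By induction, $0\le w-w_z\le\epsilon e^{\lambda_1}$ on $[0,\sigma]$. Hence $\tau>\sigma$. If moreover $Y(\sigma)=0$, then $H^{\mathbf a}(\sigma)\ge\exp((1-C\epsilon)\cJ_{m',qN})$, because $w_z$ is bounded above and below.

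We now count the sequences that can arise in this way. By \eqref{eq:lip},
\[
\sum_{i\ge0}\Big(w_z(i)-\frac1{\lambda_1}\Big)\le C\int_0^\infty z\,dt\le CA .
\]
So at most $CA/\epsilon$ entries differ from $1/\lambda_1+\epsilon$. They have indices at most $n^2$, and each has at most $Cn$ possible values. The sequence therefore lies in a deterministic set of size at most $\exp(CA\epsilon^{-1}\log n)$. Summing \eqref{eq:super} over this set proves the lemma.
\end{proof}

Next we compare the realized burden with a schedule. Let $W_0$ be the martingale part of $X_0$, and put
\[
\xi(t)=\int_0^te^{-\kappa(t-s)}\,dW_0(s),\qquad \Omega_n=\Big\{\sup_{t\le\gamma_n\wedge n^2}|\xi(t)|\le\delta\Big\}.
\]

\begin{lemma}\label{lem:round}
For every strategy, $\PP(\Omega_n^c)\le Cn^2e^{-cn\delta^2}$. Let $\sqrt\delta\le\eta<1$, and set
\[
\tau_\eta=\inf\{t:X_0(t)\le\eta\},\qquad \omega=\sup_{t\le\tau_\eta}\int_t^\sigma e^{-\phi_*(s-t)}X_1(s)\,ds .
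\]
On $\Omega_n\cap\{\tau_\eta\le\sigma\le n^2\}$ there is a random schedule $x\in\cA$ such that
\[
\cJ_{m',N'}\ge(1-C\eta^c-C\omega)\,J_{m',N'}(x)\qquad\text{for all }m',N'\ge0 .
\]
Under the MTD, $x=x^0$.
\end{lemma}

\begin{proof}
We use Bernstein's inequality for martingales \cite[Lemma 2.1]{vdg}. If a martingale starts at zero, has jumps of size at most $a$, and has predictable variation at most $B$, then its absolute value ever reaches $u$ with probability at most $2\exp(-u^2/(2(B+au)))$.

Up to $\gamma_n$, the jumps of $W_0$ have size $1/n$ and its predictable variation grows at rate at most $4\bar r/n$. Fix a small $c_0>0$ and apply the inequality on each unit interval. Outside an event of probability $Cn^2e^{-cn\delta^2}$, we get
\[
|W_0(t)-W_0(s)|\le c_0\delta\,(t-s+3)\qquad\text{for all } s\le t\le\gamma_n\wedge n^2 .
\]
Integration by parts gives $\xi(t)=e^{-\kappa t}W_0(t)+\kappa\int_0^te^{-\kappa(t-s)}(W_0(t)-W_0(s))\,ds$. This proves the first claim if $c_0$ is small enough.

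The process $\tilde x=X_0-\xi$ is continuous, starts at $1$, and satisfies
\begin{equation}\label{eq:xtilde}
\dot{\tilde x}=-\kappa\tilde x+(r_0-d_0+\kappa)X_0 .
\end{equation}
By \eqref{eq:strategy}, $e^{\kappa t}\tilde x(t)$ is nondecreasing. Let $x=\min\{1,\tilde x\}$ on $[0,\tau_\eta]$, and let $x$ strike afterwards. Then $x\in\cA$, and $x=x^0$ under the MTD.

Before $\tau_\eta$ we have $\eta<X_0<1+\delta$. Hence $|x-X_0|\le\delta$ and $x\le(1+\eta)X_0$ there. Also $\int_{\tau_\eta}^\infty x\,dt\le2\eta/\kappa$. For $\tau_\eta\le t<\sigma$, Gronwall's inequality applied to \eqref{eq:xtilde} gives
\[
X_0(t)\le\min\{2,\ \tilde x(t)+\delta\}\le\min\big\{2,\ 3\eta\,e^{(\bar r+\kappa)(t-\tau_\eta)}\big\}.
\]
By \eqref{eq:lip}, it follows that $\psi_x-\psi_z$ and $p_x-p_z$ are at most $C(\eta^c+\omega)$ on $[0,\tau_\eta]$. Since $p_z\ge p_*$,
\[
D(x)\le(1+C\eta^c+C\omega)\,\cD+2\eta/\kappa .
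\]
Finally, $D(x)\ge p_*/\kappa$ and $\psi_x(0)\ge\phi_*$, so the additive errors can be written as relative errors.
\end{proof}

\noindent\textbf{(1) Upper bound.}
Note that $cM\le V(m,N)\le J(x^0)\le C_0M$ for a constant $C_0$. Let $\sigma$ be the minimum of $\gamma_n$ and the extinction time of the whole tumor.

Put $p_0=\phi_*/(2(d_1+\lambda_1))$. The process $(1-p_0)^{Z_1}$ has drift
\begin{equation}\label{eq:p0}
-(1-p_0)^{Z_1}\,p_0\Big[\frac{\phi(X)-(d_1+\phi(X))p_0}{1-p_0}\,Z_1+NX_0\Big]\le-c\,(1-p_0)^{Z_1}(Z_1+NX_0).
\end{equation}
Hence $(1-p_0)^{Z_1(t)}\exp(c\int_0^t(Z_1+NX_0)\,ds)$ is a supermartingale. For a large constant $C_1$, it follows that
\[
\PP\Big(\mathrm{cure},\ \int_0^\sigma(Z_1+NX_0)\,dt>C_1M\Big)\le e^{-2C_0M}.
\]
On the rest of the cure event, $\int_0^\sigma X\,dt\le A:=C_1M/N$ and $\omega\le C_1M/n$. Since $X\ge1/n$ before $\sigma$, we also have $\sigma\le nA\le n^2$ for large $n$.

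By the choice of $\theta$, the ratio $n\delta^2/M$ is at least a positive power of $n$. So $\PP(\Omega_n^c)\le e^{-2C_0M}$ for large $n$. On the part of the cure event that remains, Lemma~\ref{lem:round} with $\eta=\sqrt\delta$ gives $\cJ_{m,N}\ge(1-n^{-c})V(m,N)$.

Apply Lemma~\ref{lem:net} with $m'=m$, $q=1$ and $\epsilon=N^{-1/2}$. For every strategy,
\[
\PP(\mathrm{cure})\le2e^{-2C_0M}+\exp\Big(-(1-n^{-c})V(m,N)+CMN^{-1/2}\log n\Big).
\]
This is the required upper bound. Under the MTD the same argument gives $J(x^0)$ in place of $V(m,N)$.

\medskip\noindent\textbf{(2) Lower bound.}
Let $x$ be a nonincreasing minimizer of $J$, or let $x=x^0$. We claim that
\begin{equation}\label{eq:mass}
\int_0^\infty x\,dt\le C\log n .
\end{equation}
This is clear for $x^0$. For a minimizer, take $T=\phi_1^{-1}\log n$. By \eqref{eq:range} and \eqref{eq:holdtime},
\[
m\log\Big(1+\frac{\phi_1}{d_1}\Big)+Np_*\int_0^\infty x\,dt\le J(x)\le J(x^T)\le m\log\Big(1+\frac{\phi_1}{d_1}\Big)+CN\log n ,
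\]
which proves the claim.

Now implement any nonincreasing schedule that satisfies \eqref{eq:mass}. Then $Z_0$ is a linear birth--death process that is not affected by the resistant cells. It has $\EE X_0=x$ and dies out almost surely. We have $X_0(t)-x(t)=\int_0^t\frac{x(t)}{x(s)}\,dW_0(s)$, and integration by parts bounds this in absolute value by $2\sup|W_0|$. Also $\EE\langle W_0\rangle_\infty\le2\bar r\,n^{-1}\int x\,dt$. Doob's inequality gives
\begin{equation}\label{eq:track}
\PP\Big(\sup_{t\ge0}|X_0(t)-x(t)|>\delta/2\Big)\le\frac{C\log n}{n\delta^2}.
\end{equation}

Since $\phi(X)\le\phi(X_0)$, we can couple the resistant cells, clone by clone, below a process $\bar Z_1$ with the same mutations, death rate $d_1$, and birth rate $d_1+\phi(X_0(t))$. Given $Z_0$, this is a linear birth--death process with Poisson immigration. It eventually dies out with conditional probability $e^{-J(X_0)}$. The conditional probability that it reaches $n\delta/2$ and still dies out is at most $(1-p_*)^{n\delta/2}$.

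Let $\epsilon=(n\delta^2)^{-1/2}$. By Markov's inequality, $\int X_0\,p_x\,dt\le(1+\epsilon)D(x)$ with probability at least $\epsilon/2$. By \eqref{eq:track}, with probability at least $\epsilon/4$ we have in addition $\sup|X_0-x|\le\delta/2$. On this event, \eqref{eq:lip} gives $J(X_0)\le(1+C\epsilon+C\delta)J(x)$. On the same event, cure occurs if $\bar Z_1$ dies out without reaching $n\delta/2$. Therefore
\[
\PP(\mathrm{cure})\ge\frac\epsilon4\Big(e^{-(1+C\epsilon+C\delta)J(x)}-(1-p_*)^{n\delta/2}\Big).
\]
For our choices of $x$ we have $cM\le J(x)\le C_0M$, and $n\delta/M\to\infty$. So the right side is at least $\exp(-(1+n^{-c})J(x))$ for large $n$. \qed

\section{Proof of Theorem \ref{thm:clones}}\label{app:clones}

Here ``with high probability'' means with probability tending to one, uniformly over the strategies considered. We use the notation of Appendix~\ref{app:cure} with $\sigma=\gamma_n$, and put $R(t)=\int_0^t\phi(X)\,ds$.

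\begin{lemma}\label{lem:typical}
For every strategy, the following hold with high probability:
\begin{gather}
Z_1(t)\le CMe^{R(t)}\quad\text{for all } t\le\gamma_n,\label{eq:upper}\\
R(\gamma_n)\le\log\frac nM+C,\qquad \gamma_n\le C\log n,\qquad\int_0^{\gamma_n}X_1\,dt\le C,\label{eq:time}\\
I_n/N\ge\cD-CN^{-1/3}\log^2n.\label{eq:Ilower}
\end{gather}
\end{lemma}

\begin{proof}
We have $Z_1(t)e^{-R(t)}=m+N\int_0^tX_0e^{-R}\,ds+W_1(t)$, where $W_1$ is a local martingale. Before $\gamma_n$,
\[
d\langle W_1\rangle\le Ce^{-\phi_*t}\big(Z_1e^{-R}+N\big)\,dt .
\]
The process $Z_1e^{-R}$, stopped at $\gamma_n$, has mean at most $CM$. So $\EE\langle W_1\rangle_{\gamma_n}\le CM$, and $\sup_{t\le\gamma_n}|W_1|\le M^{2/3}$ with high probability. This gives \eqref{eq:upper}.

On $\Omega_n$ we have $X_0\ge e^{-\kappa}-\delta$ on $[0,1\wedge\gamma_n]$, by \eqref{eq:xtilde}. Hence also $Z_1(t)\ge cMe^{R(t)}$ for $1\le t\le\gamma_n$. Since $Z_1\le2n$ and $\dot R\ge\phi_*$, the first two bounds in \eqref{eq:time} follow. The third follows from \eqref{eq:upper} and $\int_0^{\gamma_n}e^R\,dt\le e^{R(\gamma_n)}/\phi_*$.

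Now apply Lemma~\ref{lem:net} with $m'=0$, $A=C\log n$ and $q=\epsilon=N^{-1/3}$. By \eqref{eq:time}, the event $G$ has high probability. Averaging over the marks turns $\one_{\{Y(\gamma_n)=0\}}$ into $(1-q)^{I_n}$. By Markov's inequality, with high probability,
\[
-I_n\log(1-q)\ge(1-C\epsilon)\,qN\cD-C\epsilon^{-1}\log^2n .
\]
Since $\cD\le A$ on $G$, this gives \eqref{eq:Ilower}.
\end{proof}

\begin{lemma}\label{lem:poisson}
Implement a nonincreasing schedule $x$, possibly depending on $n$, that satisfies \eqref{eq:mass}. Let $t_n$ be deterministic times such that $\PP(\gamma_n\ge t_n)\to1$ and $\int_0^\infty x(t)e^{-\phi_*(t_n-t)_+}dt\to0$. Then $I_n/N\le D(x)+o(1)$ with high probability.
\end{lemma}

\begin{proof}
Use the coupling with $\bar Z_1$ from Appendix~\ref{app:cure}. With high probability, $I_n$ is at most the number of clones of $\bar Z_1$ founded by mutation and alive at $t_n$, plus the number of mutations in $(t_n,C\log n]$. Given $Z_0$, this sum is Poisson. By Kendall's formula, its mean is at most
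\[
N\int_0^{C\log n}X_0(t)\Big(p_{X_0}(t)+Ce^{-\phi_*(t_n-t)_+}\Big)dt .
\]
By \eqref{eq:track} and \eqref{eq:lip}, this is at most $N(D(x)+o(1))$ with high probability. The conditional variance is then $O(N\log n)$, and Chebyshev's inequality completes the proof.
\end{proof}

\noindent\textbf{Part (a).}
Work on $\cR_n\cap\Omega_n$ and on the event of Lemma~\ref{lem:typical}. By \eqref{eq:Ilower}, it suffices to show that $\cD\ge V(0,1)-o(1)$. This is immediate if $\int_0^{\gamma_n}X_0\,dt\ge V(0,1)/p_*$.

Otherwise take $\eta=(\log n)^{-1/2}$. By \eqref{eq:upper},
\[
X_1(t)\le\min\{2,\ C(M/n)e^{\lambda_1t}\}\qquad\text{for } t\le\gamma_n ,
\]
so $\gamma_n\ge c\log n$ on $\cR_n$. The bound on $\int X_0\,dt$ then forces $\tau_\eta\le C\sqrt{\log n}<\gamma_n$, and the bound on $X_1$ gives $\omega=o(1)$. Lemma~\ref{lem:round} with $(m',N')=(0,1)$ yields $\cD\ge(1-o(1))V(0,1)$.

Now implement a fixed nonincreasing minimizer $x$ of $D$. Let $t_n=c\log n$, with $c$ so small that $C(M/n)e^{\lambda_1t_n}<\delta/2$ for large $n$. By \eqref{eq:track} and \eqref{eq:upper}, with high probability $t_n<\gamma_n<\infty$ and $X_0(\gamma_n)\le x(t_n)+\delta=o(1)$. Hence $\cR_n$ occurs with high probability. Lemma~\ref{lem:poisson} gives the matching upper bound on $I_n$.

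\medskip\noindent\textbf{Part (b).}
Work on the event of Lemma~\ref{lem:typical} and let $\hat z=\min\{z,1\}$. Then $0\le z-\hat z\le\delta$ and $\delta\gamma_n\to0$. By \eqref{eq:time}, \eqref{eq:lip} and Proposition~\ref{prop:price},
\[
\cD\ge D(z)-C\ge D(\hat z)-C\ge\rho_*\Big(\gamma_n-\frac{R(\gamma_n)}{\lambda_1}\Big)-C\ge\rho_*\Delta_n-C .
\]
Now use \eqref{eq:Ilower}.

\medskip\noindent\textbf{Part (c).}
Let $x$ be the schedule in the statement. It satisfies \eqref{eq:mass}. Work on the event of Lemma~\ref{lem:typical} and on $\{\sup|X_0-x|\le\delta/2\}$. Put $t_n=T_n+c\log n$. For $t\le t_n\wedge\gamma_n$ we have $R(t)\le\phi(y)T_n+\lambda_1c\log n+C$. If $c$ is small, \eqref{eq:upper} gives
\[
X_1(t)\le C(M/n)^{\epsilon}\,n^{\lambda_1c}=o(1).
\]
During the first strike $X_1\le CM/n<\delta/2$, and afterwards $X_0\le y+\delta$. So $\gamma_n>t_n$. Then $X_0(\gamma_n)=o(1)$, and $\cR_n$ occurs.

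By \eqref{eq:upper} and \eqref{eq:time}, it follows that $R(\gamma_n)=\log(n/M)+O(1)$. Therefore
\[
\Delta_n=\int_0^{\gamma_n}\Big(1-\frac{\phi(X)}{\lambda_1}\Big)dt+O(1)=\Big(1-\frac{\phi(y)}{\lambda_1}\Big)T_n+O(1).
\]
When a time $u$ remains in the hold, $|\psi_x-\phi(y)|\le Ce^{-\phi_*u}$. Hence
\[
D(x)=\frac{y\,\phi(y)}{d_1+\phi(y)}\,T_n+O(1)=\rho(y)\Delta_n+O(1).
\]
Lemma~\ref{lem:poisson} completes the proof. \qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

In this appendix, constants may depend on $m$, $N$ and $x$. Let $\tilde Z$ be the linear birth--death process started from $m$ cells, with birth rate $d_1+\phi(x(t))$, death rate $d_1$ and immigration rate $Nx(t)$. It has finitely many immigrants, and each lineage either dies out or grows without bound. So $\tilde Z(T)$ tends almost surely to $0$ or to $\infty$, the former with probability $e^{-J(x)}$.

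Fix $T$. On $[0,T]$, both $\sqrt n\sup|X_0-x|$ and $\sup Z_1$ are bounded in probability. Hence $\PP(\gamma_n>T)\to1$. The jump rates of $Z_1$ converge to those of $\tilde Z$, so $Z_1(T)$ converges in law to $\tilde Z(T)$.

After time $T$, the expected number of mutations is $N\int_T^\infty x\,dt$, and the expected number of sensitive births is at most $\bar r n\int_T^\infty x\,dt$. Also $\EE X_0(T)=x(T)\le\kappa\int_T^\infty x\,dt$. Outside an event of probability $C\int_T^\infty x\,dt$, there is thus no further mutation, and $X_0$ stays below $1$ until the sensitive cells die out. In the other direction, \eqref{eq:p0} gives $\PP(\mathrm{cure})\le\EE(1-p_0)^{Z_1(T)}$. Therefore
\[
\PP(\tilde Z(T)=0)-C\int_T^\infty x\,dt\le\liminf_{n\to\infty}\PP(\mathrm{cure})\le\limsup_{n\to\infty}\PP(\mathrm{cure})\le\EE(1-p_0)^{\tilde Z(T)} .
\]
Both sides tend to $e^{-J(x)}$ as $T\to\infty$. \qed

\end{document}
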